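\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\TPF}{\mathrm{TPF}}
\newcommand{\TPPF}{\mathrm{TPPF}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks[4]
\begin{document}

\title{Convergence Rates of Truncated Predictor and Truncated Pseudo-Predictor Feedback for Single-Input Linear Systems with Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Truncated pseudo-predictor feedback (TPPF) has been reported, on numerical evidence, to converge faster than truncated predictor feedback (TPF). This paper determines how large the difference can be. We consider controllable single-input plants of order $n$ with all eigenvalues on the imaginary axis, and tune each controller optimally over the parameter of the usual Riccati design. With one input delay, the best rate of the TPF is determined, up to powers of $\log n$, by the delay and by how crowded the eigenvalues are. The TPPF is then never slower by more than a power of $\log n$, and never faster by more than $\sqrt n$ times such a power. Finely tuned plants attain the exponent $1/2$. For the modal truncations of a string with unit delay, the TPPF keeps a rate bounded away from zero, while the best rate of the TPF is $(0.561\ldots+o(1))/\log n$. With two delays, either controller can beat the other by any factor, already for $n=2$.
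\end{abstract}

\section{Introduction}

Predictor feedback removes an input delay from the closed loop, at the price of an integral over past inputs \cite{artstein}. For plants whose eigenvalues lie on the imaginary axis, the integral can be avoided by using a low gain. Consider
\begin{equation}
\dot x(t)=Ax(t)+B_1u(t-\tau), \label{single}
\end{equation}
and let $A+B_1F_1$ be Hurwitz. Two memoryless substitutes for $u(t)=F_1x(t+\tau)$ are in use.
\begin{itemize}
\item[A.] Truncated predictor feedback (TPF), $u=F_1\ee^{A\tau}x$, predicts along the uncontrolled motion \cite{lf07,zld10,zld12,wl21}.
\item[B.] Pseudo-predictor feedback (PPF), $u=F_1\ee^{(A+B_1F_1)\tau}x$, predicts along the desired closed-loop motion \cite{zhou14}; see also \cite{cpp13,cgm14}.
\end{itemize}
Zhou and Cong \cite{zc14} extended the second law to several delays, obtaining the truncated pseudo-predictor feedback (TPPF). It coincides with the PPF when there is one delay. On a fourth-order example they optimized both controllers over the Riccati parameter, found the rates $0.113$ for the TPF and $0.278$ for the TPPF, and suggested that such an advantage is typical.

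This raises a question: \emph{how much can pseudo-prediction gain over truncation, and how much can it lose?} The Lyapunov and small-gain estimates in the works above are sufficient conditions. They bound the rates from below, whereas a comparison also needs upper bounds valid for every value of the parameter. Limits of delayed static feedback are known for plants with real poles \cite{bbin22}. We know of no corresponding bounds for these two designs on oscillatory plants of arbitrary order. Our results, all for controllable single-input plants of order $n$ with imaginary spectrum, are as follows.

\begin{enumerate}
\item For one delay $\tau$, let $D$ measure the largest number of eigenvalues on a segment of length $1/\tau$. The best rate of the TPF is $1/(\tau D)$ up to powers of $\log n$, for every plant (Theorems \ref{th1} and \ref{th2}).

\item For one delay, the best rate of the TPPF lies between $1/(\tau D)$ and $\sqrt n/(\tau D)$ up to powers of $\log n$. Specially constructed plants reach the upper order (Theorems \ref{th1}, \ref{th3} and \ref{th4}). The largest possible advantage of pseudo-prediction therefore has exponent exactly $1/2$.

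\item For one delay and bounded $D$, the advantage is at most of order $\log n$. The modal truncations of a string attain this order (Theorem \ref{th5}).

\item With two delays there is no bound in either direction, even for a harmonic oscillator (Theorem \ref{th6}).
\end{enumerate}

Section \ref{sec2} states the problem, and Section \ref{sec3} collects properties of the characteristic functions. Section \ref{sec4} treats one delay. Section \ref{sec5} analyzes the string and the oscillator, and Section \ref{sec6} concludes. Two lemmas are proved in the appendix.

\textbf{Notation:} We write $\sigma=\re s$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $\ell=10+\log n$.

\section{\label{sec2}System Description and Problem Formulation}

Consider
\begin{equation}
\dot x(t)=Ax(t)+\sum_{k=1}^dB_ku(t-\tau_k),\qquad x\in\mathbf R^n,\quad u\in\mathbf R, \label{sys}
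\end{equation}
and put $\tau=\sum_k\tau_k>0$ and $B=\sum_k\ee^{-A\tau_k}B_k$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable, and the eigenvalues of $A$, repeated according to multiplicity, are $\ii\omega_1,\ldots,\ii\omega_n$ with $\omega_j$ real.
\end{assumption}

For each $\gamma>0$ the equation
\begin{equation}
A^{\T}P+PA-PBB^{\T}P=-\gamma P \label{are}
\end{equation}
has a unique solution $P>0$ \cite{zhou14,zc14}. With $F=-B^{\T}P$ and $A_c=A+BF$, the two controllers compared in \cite{zc14} are $u=Kx$, where
\begin{equation}
K_{\TPF}=F,\qquad K_{\TPPF}=F\ee^{A_c\tau}\ee^{-A\tau}. \label{gains}
\end{equation}
Let $\lambda_{\max}(\gamma)$ be the largest real part of a zero of
\[
\chi(s)=\det\Big(sI-A-\sum_kB_kK\ee^{-s\tau_k}\Big).
\]
The problem is to compare the best convergence rates
\[
r_{\TPF}=\sup_{\gamma>0}\big(-\lambda_{\max}^{\TPF}(\gamma)\big),\qquad
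r_{\TPPF}=\sup_{\gamma>0}\big(-\lambda_{\max}^{\TPPF}(\gamma)\big).
\]
In \cite{zc14} the optimization runs over the first interval of stabilizing $\gamma$. We allow every $\gamma>0$, since the stabilizing values are not known to form an interval.

The answer involves the crowding number
\begin{equation}
D=\max_{\omega\in\mathbf R}\sum_{j=1}^n\frac1{1+\tau^2(\omega-\omega_j)^2}\in[1,n].
\end{equation}
Within absolute factors, $D$ is the largest number of frequencies $\omega_j$ in an interval of length $1/\tau$. Except in Section \ref{two} and Remark \ref{rm1}, there is one delay, so that $B_1=\ee^{A\tau}B$.

\section{\label{sec3}Properties of the Characteristic Functions}

\subsection{The Two Controllers as Truncations}

Put
\[
p(s)=\det(sI-A),\qquad \Theta(s)=\frac{p(s)}{p(s+\gamma)},\qquad X(s)=\frac{\chi(s)}{p(s)}.
\]
If a rational function has the form $G(s)=1+\int_0^\infty g(t)\ee^{-st}\dd t$ for large $\sigma$, its truncation is the entire function
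\[
[G](s)=1+\int_0^\tau g(t)\ee^{-st}\dd t .
\]
The next lemma restates known facts. In particular, its formula for the TPPF is the integral delay system of \cite{zhou14,zc14} in the frequency domain.

\begin{lemma}\label{lm1}
With $E=[1/\Theta]-1$, we have
\begin{equation}
\chi_{\TPF}(s)=p(s+\gamma)-p(s)E(s),\qquad \chi_{\TPPF}(s)=p(s+\gamma)[\Theta](s). \label{chi}
\end{equation}
The kernel $g$ of $\Theta$ satisfies $\int_0^\infty g(t)^2\ee^{\gamma t}\dd t=n\gamma$.
\end{lemma}

\begin{proof}
By (\ref{are}), $PA_c=-(A^{\T}+\gamma I)P$. Hence $\det(sI-A_c)=p(s+\gamma)$, and taking traces gives $B^{\T}PB=n\gamma$. It follows that
\[
1/\Theta=1-F(sI-A)^{-1}B,\qquad \Theta=1+F(sI-A_c)^{-1}B,
\]
and $\Theta(s)(sI-A)^{-1}B=(sI-A_c)^{-1}B$. Consequently
\begin{align*}
X_{\TPF}&=1-\ee^{-s\tau}F\ee^{A\tau}(sI-A)^{-1}B=1/\Theta-E,\\
\Theta X_{\TPPF}&=\Theta-\ee^{-s\tau}F\ee^{A_c\tau}(sI-A_c)^{-1}B=[\Theta].
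\end{align*}
Finally, $g(t)=F\ee^{A_ct}B$ and $A_c^{\T}P+PA_c+\gamma P=-F^{\T}F$, so the integral equals $B^{\T}PB$.
\end{proof}

By (\ref{chi}) we may rescale time. From now on, proofs for one delay take $\tau=1$. For $\sigma>0$ define
\[
v(s)=\re\frac{p'(s)}{p(s)}=\sum_j\frac{\sigma}{|s-\ii\omega_j|^2}.
\]
Then $D=\max_\omega v(1+\ii\omega)$ and $\int v(1+\ii\omega)\dd\omega=\pi n$. The maximum principle gives $v\le\min\{D,n/\sigma\}$ for $\sigma\ge1$. For $\theta\geq 0$, termwise comparison shows that $v(s+\theta)/v(s)$ lies between $\sigma/(\sigma+\theta)$ and its reciprocal. Hence, for $t>0$,
\begin{equation}
\log\left|\frac{p(s+t)}{p(s)}\right|=\int_0^tv(s+\theta)\dd\theta\ge\frac12v(s)\min\{t,\sigma\}. \label{grow}
\end{equation}
We also have
\begin{equation}
|\Theta'(s)/\Theta(s)|\le\gamma v(s)/\sigma . \label{logder}
\end{equation}

\begin{lemma}\label{lm2}
Let $\tau=1$ and $G\in\{\Theta,1/\Theta\}$. For $\sigma\ge-1$,
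\[
\big|[G](s)-G(s+3)\big|\le C\int_{\mathbf R}\frac{|G'(1+\ii\omega)|}{1+|\omega-\im s|}\dd\omega .
\]
\end{lemma}

\subsection{Constraints Imposed by Stability}

The upper bounds rest on the following lemma. It holds for every stabilizing static gain, whatever its size.

\begin{lemma}\label{lm3}
Let $\chi=p+q\ee^{-s}$, where $q$ is a polynomial of degree less than $n$, and let all zeros of $\chi$ satisfy $\sigma\le-\alpha<0$. Put $f=\chi'/\chi+\frac12$, $f_0=p'/p+\frac12$ and $\omega_*=\max_j\omega_j$.
\begin{enumerate}
\item[(i)] $\re f>0$ for $\sigma>-\alpha$, so $\ee^{\sigma/2}|\chi|$ increases with $\sigma$ there. For $\sigma>0$,
\begin{equation}
|\chi(-\bar s)|\le|\chi(s)|\exp\big(\sigma-\min\{\sigma,\alpha\}\re f(s)\big). \label{reflect}
\end{equation}
The same inequality holds for $X$.
\item[(ii)] For $\sigma\ge2$, we have $|f-f_0|\le8\ee^{-\sigma}\re f_0$ and $|\log X|\le12D\ee^{-\sigma}$. In particular, $|X-1|\le10^{-3}$ and $\re f\ge v/2$ for $\sigma\ge\ell$.
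\item[(iii)] $\alpha<10^4$. With $\epsilon=\alpha/1000$, we have $|f-f_0|\ge1/2000$ at one of the two points $k\epsilon+\ii(\omega_*+2\epsilon)$, $k=1,2$.
\end{enumerate}
\end{lemma}

We also need a standard two-constants estimate. Let $\Phi$ be analytic with $|\Phi|\le1$ for $\sigma>0$. If $m>0$, $\re a>0$ and $|\Phi|\le\ee^{-m}$ on the disc $|s-a|\le\frac12\re a$, then
\begin{equation}
\log|\Phi(s)|\le-m\,\frac{\re s\,\re a}{|s+\bar a|^2},\qquad\sigma>0. \label{twoc}
\end{equation}
This follows by comparison with the Green function $\log|(s+\bar a)/(s-a)|$. That function is at most $\log5$ on the boundary of the disc, and at least $2\re s\,\re a/|s+\bar a|^2$ in the half-plane.

\section{\label{sec4}Convergence Rates with a Single Input Delay}

\subsection{A Rate Guaranteed by Both Controllers}

\begin{theorem}\label{th1}
For system (\ref{single}), if $0<\tau\gamma\le c/\big(D(1+\log(n/D))\big)$, then
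\[
\lambda_{\max}^{\TPPF}(\gamma)=-\gamma,\qquad\lambda_{\max}^{\TPF}(\gamma)\le-\gamma/2 .
\]
\end{theorem}

\begin{proof}
Let $L=1+\log(n/D)$ and $G\in\{\Theta,1/\Theta\}$. Integrating (\ref{logder}) horizontally gives
\[
|\log G(s)|\le\gamma\int_1^\infty\min\{D/\theta,n/\theta^2\}\dd\theta=\gamma DL,\qquad\sigma\ge1.
\]
Thus $|G'(1+\ii\omega)|\le C\gamma v(1+\ii\omega)$. Split the integral in Lemma \ref{lm2} at $|\omega-\im s|=n/D$. Use $v\le D$ on the inner part and $\int v=\pi n$ on the outer part. For small $c$ this yields
\[
|[G]-1|\le C\gamma DL\le\tfrac12,\qquad\sigma\ge-1.
\]
The claim for the TPPF follows from (\ref{chi}). For the TPF, write $\chi=p(s+\gamma)(1-\Theta E)$ and note that $|\Theta|\le1$ for $\sigma\ge-\gamma/2$.
\end{proof}

\subsection{The Limit of Truncated Predictor Feedback}

\begin{theorem}\label{th2}
For system (\ref{single}), $\tau r_{\TPF}\le C\min\{1,\ell^5/D\}$.
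\end{theorem}

\begin{proof}
Fix a stabilizing $\gamma$ and let $\alpha=-\lambda_{\max}^{\TPF}(\gamma)$. Lemma \ref{lm3} gives $\alpha<10^4$. Put $V=\max_\omega v(\ell+\ii\omega)$. Since $V\ge D/\ell$, it suffices to prove $\alpha V\le C\ell^4$.

\emph{Step 1: large $\gamma$.} Suppose $\gamma\ge2\ell$. By (\ref{chi}) and Lemma \ref{lm3},
\[
|p(\gamma+\ii\omega_j)|=|\chi(\ii\omega_j)|\le\ee^{\ell/2}|\chi(\ell+\ii\omega_j)|\le2\ee^{\ell/2}|p(\ell+\ii\omega_j)|.
\]
So (\ref{grow}) gives $v(\ell+\ii\omega_j)\le2$ for every $j$. If $\omega_j$ is the frequency nearest to $\omega$, then $|\omega_j-\omega_k|\le2|\omega-\omega_k|$ for all $k$. Hence $V\le8$, and we are done. Assume from now on that $\gamma<2\ell$.

\emph{Step 2: a bound on $\gamma$.} On the line $\sigma=-\ell$ we have $|1/\Theta|\le1$ and, by (\ref{reflect}), $|X|\le2\ee^\ell$. The entire function $E=1/\Theta-X$ is bounded in every right half-plane. Therefore
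\begin{equation}
|E(s)|\le3\ee^\ell,\qquad\sigma\ge-\ell. \label{Eb}
\end{equation}
On $\sigma=\ell$ this gives $|1/\Theta|\le4\ee^\ell$. By (\ref{grow}),
\begin{equation}
\gamma V\le C\ell. \label{gV}
\end{equation}

\emph{Step 3: a bound on $\alpha$.} Let $v_0=10^5\ell^2/\alpha$. If $V\le v_0$ we are done. Otherwise choose $s_0=\ell+\ii\omega_0$ with $v(s_0)=v_0$, and consider the rectangle
\[
|\sigma|\le\ell,\qquad|\im s-\omega_0|\le2\ell^{3/2}.
\]
For $s$ on a vertical side, $|s-s_0|\le3\ell^{3/2}$. The distances $|s-\ii\omega_j|$ and $|s_0-\ii\omega_j|$ are at least $\ell$, so they differ by a factor of at most $4\sqrt\ell$. On the right side we thus have $\re f\ge v_0/(32\ell)$ and $|X-1|\le10^{-3}$. Since $\min\{\ell,\alpha\}\ge\alpha/1000$, inequality (\ref{reflect}) gives $|X|\le2\ee^{-\ell}\le10^{-3}$ on the left side.

Next, $|1/\Theta(s_0)|\le\ee^{3\gamma v_0}$, and
\[
\frac{\Theta(s_0)}{\Theta(s)}=\prod_j(1+\eta_j),\qquad
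\eta_j=\frac{\gamma(s_0-s)}{(s-\ii\omega_j)(s_0+\gamma-\ii\omega_j)} .
\]
On both vertical sides, $\sum_j|\eta_j|\le12\gamma\ell v_0$. Suppose $\gamma\ell v_0\le10^{-5}$. Then $|1/\Theta(s)-1/\Theta(s_0)|\le10^{-3}$ there. The entire function $Z=1/\Theta(s_0)-E$ is therefore within $0.002$ of $0$ on the left side and within $0.002$ of $1$ on the right side. By (\ref{Eb}), $|Z|\le4\ee^\ell$ on the rectangle. Hence
\[
\big|Z(Z-1)\exp\big((s-\ii\omega_0)^2/\ell^2\big)\big|\le0.01
\]
on all four sides, and so also inside. In particular, $|Z(Z-1)|\le0.01$ on the segment $\im s=\omega_0$. But $\re Z=\frac12$ somewhere on this segment, and there $|Z(Z-1)|\ge\frac14$.

This contradiction shows that $\gamma\ell v_0>10^{-5}$, that is, $\alpha\le C\gamma\ell^3$. Together with (\ref{gV}), this gives $\alpha V\le C\ell^4$.
\end{proof}

\subsection{The Limit of Truncated Pseudo-Predictor Feedback}

\begin{theorem}\label{th3}
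For system (\ref{single}), $\tau r_{\TPPF}\le C\min\{1,\sqrt n\,\ell^5/D\}$.
\end{theorem}

\begin{proof}
Fix a stabilizing $\gamma$ and let $\alpha=-\lambda_{\max}^{\TPPF}(\gamma)$. By (\ref{chi}) and Lemma \ref{lm3}, $\alpha\le\min\{\gamma,10^4\}$. We may assume $\alpha\ge1/n$, since otherwise $\alpha D\le1$.

\emph{Step 1: a bound on $D$.} Choose $\omega_0$ with $v(1+\ii\omega_0)=D$. Put $s_0=2\ell+\ii\omega_0$ and $\rho=\ell+\sqrt{n\gamma}$, and let $M(t)$ be the maximum of $\log|[\Theta]|$ on $|s-s_0|\le t$.

On $|s-s_0|\le\ell$ we have $\sigma\ge\ell$ and $v\ge D/(16\ell)$. Since $[\Theta]=X\Theta$, Lemma \ref{lm3}(ii) and (\ref{grow}) give
\[
M(\ell)\le1-\frac{D\min\{\gamma,\ell\}}{32\ell}.
\]
Evaluation at $s_0+\rho$ gives $M(\rho)\ge-1-n\gamma/\rho\ge-2\rho$. By Lemma \ref{lm1}, $\int_0^1|g|\le\sqrt{n\gamma}$, so $M(2\rho)\le3\rho$. The three-circles theorem states that $M(\rho)\le\theta M(\ell)+(1-\theta)M(2\rho)$ with $\theta=\log2/\log(2\rho/\ell)$. Hence
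\begin{equation}
D\min\{\gamma,\ell\}\le C\ell\rho\log\rho. \label{three}
\end{equation}
Let $C_1$ be a large absolute constant, fixed below. If $\gamma\le C_1\ell$, then (\ref{three}) gives $\alpha D\le C\sqrt n\,\ell^{5/2}$. Assume from now on that $\gamma>C_1\ell$. We show that the feedback is then very weak near the highest frequency.

\emph{Step 2: bounds on $Q=q/p=\ee^s(X-1)$.} Lemma \ref{lm3} gives $|Q|\le\ee^\ell$ on the lines $\sigma=\pm\ell$, and hence for $|\sigma|\ge\ell$. On the segment $|\sigma|\le\ell$, $\im s=\omega_*+\ell$, the same lemma gives
\[
|\chi(s)|\le\ee^\ell|\chi(\ell+\ii\im s)|\le2\ee^\ell2^{n/2}|p(s)|,
\]
so $\log|Q|\le Cn$ there. In the half-strip above this segment, its harmonic measure at height $t$ is at most $C\ee^{-\pi t/(2\ell)}$. With $\hat\omega=\omega_*+2\ell^2$, we conclude that
\begin{equation}
|Q|\le C\ee^\ell\quad\text{outside }\Sigma=\{|\sigma|<\ell,\ \im s<\hat\omega\}. \label{Q1}
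\end{equation}

On the line $\sigma=-\gamma/2$ we have $|\Theta|=1$ and $Q\Theta=-\int_0^\infty g(t+1)\ee^{-st}\dd t$. By Lemma \ref{lm1},
\[
\frac1{2\pi}\int|Q(-\gamma/2+\ii\omega)|^2\dd\omega\le n\gamma\ee^{-\gamma}.
\]
Cauchy's formula in the half-plane to the left of this line yields
\begin{equation}
|Q|\le\sqrt n\,\ee^{-\gamma/2},\qquad\sigma\le-\gamma. \label{Q2}
\end{equation}

\emph{Step 3: a bound on $\alpha$.} The map $s(\zeta)=\ii\hat\omega+\ii\ell(1+\zeta)^2$ sends $\re\zeta>0$ into the complement of $\Sigma$. With $a=2(1+\ii)\sqrt{\gamma/\ell}$, it sends the disc $|\zeta-a|\le\frac12\re a$ into $\sigma\le-\gamma$. Let $a_0=\ii\hat\omega+(4+8\ii)\ell$. The disc $|s-a_0|\le3\ell$ is the image of a fixed compact subset of $\re\zeta>0$. So (\ref{twoc}), (\ref{Q1}) and (\ref{Q2}) give
\[
\log|Q|\le\ell+C-c\sqrt{\gamma\ell}
\]
on that disc. Choose $C_1$ so large that the last term dominates. Since $|X-1|\le|Q|$ there, Cauchy's estimate gives
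\[
|f-f_0|=|X'/X|\le\ee^{-c\sqrt{\gamma\ell}},\qquad|s-a_0|\le2\ell.
\]

The function $\Phi=(1+f_0)^{-1}-(1+f)^{-1}$ satisfies $|\Phi|\le\min\{1,|f-f_0|\}$ for $\sigma>0$. By (\ref{twoc}), at both points of Lemma \ref{lm3}(iii),
\[
\log|\Phi|\le-c\alpha\sqrt{\gamma\ell}/\ell^3.
\]
At these points $|1+f_0|\le Cn/\alpha\le Cn^2$. Lemma \ref{lm3}(iii) therefore gives $|\Phi|\ge cn^{-4}$ at one of them. It follows that $\alpha\sqrt\gamma\le C\ell^{7/2}$.

In particular $\gamma\le Cn^2\ell^7$, so $\log\rho\le C\ell$. Now (\ref{three}) gives $D\le C\ell\sqrt{n\gamma}$, and hence $\alpha D\le C\sqrt n\,\ell^{9/2}$.
\end{proof}

Theorems \ref{th1}--\ref{th3} together give the comparison.

\begin{corollary}\label{cor}
For system (\ref{single}),
\[
\frac{c}{\ell\min\{D,\ell^5\}}\le\frac{r_{\TPPF}}{r_{\TPF}}\le C\ell\min\{D,\sqrt n\,\ell^5\}.
\]
\end{corollary}

\subsection{Sharpness of the Square Root}

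\begin{theorem}\label{th4}
There are single-input systems (\ref{single}) of arbitrarily large order $n$, with $\tau=1$ and satisfying Assumption \ref{ass}, for which
\[
D\ge c\sqrt n/\ell,\qquad r_{\TPPF}\ge c/\ell^2,\qquad r_{\TPF}\le C\ell^6/\sqrt n .
\]
\end{theorem}

We give the frequencies a smooth density with a high peak. Near the peak $[\Theta]$ is exponentially small, so its zeros are sensitive to the ends of the spectrum. We cancel the contribution of the ends by adding a few more frequencies. Their positions come from a topological argument, in the spirit of constructions of equal-weight quadratures \cite{brv13}.

\medskip
\begin{proof}
\emph{Step 1: the plant.} Let $H$ be a large integer. Put $\gamma=1/\log^2H$ and
\[
b(s)=\ee^{-2\pi s}\Big(\frac{H-s}{H+s}\Big)^{H^2},\qquad
\Pi(s)=(H+s)^{H^2}\ee^{\pi s}\big(1-b(s)\big).
\]
The function $\Pi$ is odd, entire and of order one. We have $|b|<1$ for $\sigma>0$, and $b(\ii\omega)=\ee^{-2\pi\ii\nu(\omega)}$, where
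\[
\nu(\omega)=\omega+\frac{H^2}\pi\arctan\frac\omega H.
\]
So the zeros of $\Pi$ are simple, and they are the points $\ii\omega$ with $\nu(\omega)\in\mathbf Z$. Choose $N$ with $|N-H^2\log^2H|\le1$ and $\nu(N)\in\frac12+\mathbf Z$. The \emph{core frequencies} are the $\omega\in(-N,N)$ with $\nu(\omega)\in\mathbf Z$.

For $k=1,\ldots,H$, let $\theta_k=(2k-1)\pi/(2H)$, and let $\xi_k$ be a multiple of $2\pi$ nearest to $N(3+\cos\theta_k)/2$. Take parameters $\zeta_k\in\mathbf C$ with $|\zeta_k|\le1$, and write
\[
\zeta_k=2\sin\psi_k+2\ii\sin\varphi_k,\qquad|\varphi_k|,|\psi_k|\le\pi/6.
\]
Let $J$ be a positive integer, fixed in Step 3 independently of $H$. The $k$th \emph{group} consists of the $4J$ frequencies
\[
\xi_k+2\pi m+\Big\{\varphi_k,\ \frac\pi2-\psi_k,\ \pi-\varphi_k,\ \frac{3\pi}2+\psi_k\Big\},\qquad m=1,\ldots,J.
\]
The sum of $\ee^{\ii\omega}$ over this group is $J\zeta_k$.

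The plant has the core frequencies, the groups and the negatives of the groups. Then $p$ is real, and we take $(A,B)$ in companion form. For large $H$, the groups lie above $N$, at distance at least $c\log^2H$ from $N$ and from each other. The formula for $\nu$ shows that
\[
2N\le n\le3N,\qquad cH\le D\le CH,
\]
and that the frequencies of modulus at least $N/8$ are $\frac12$-separated. Below, $o(1)$ refers to $H\to\infty$ with $J$ fixed, uniformly in $\zeta$.

\emph{Step 2: a formula for $[\Theta]$.} Define $W$, $S$ and $\Delta$ by
\[
\Theta(s)=\frac{\Pi(s)}{\Pi(s+\gamma)}W(s),\qquad
S(s)=\ee^{-\pi\gamma}\Big(\frac{s+H}{s+H+\gamma}\Big)^{H^2}W(s),\qquad\Delta=\Theta-S.
\]
By Hadamard factorization, $|W|$ is a product of factors $|(s-\ii\omega)/(s+\gamma-\ii\omega)|^{\pm1}$. They come from the added frequencies and from the omitted zeros of $\Pi$. Each of these two sets is $\frac12$-separated and lies in $|\omega|\ge N+\frac14$. For such a set,
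\[
\sum_\omega\frac{|t|}{t^2+(y-\omega)^2}\le C,\qquad t\in\mathbf R,\quad|y|\le N.
\]
Hence $W$ is analytic with $|\log|W||\le C\gamma$ for $|\im s|\le N$. Thus $S$ is analytic with $|S|\le2$ on the half-strip $\mathcal R=\{\sigma\ge-H,\ |\im s|\le N\}$. Moreover,
\begin{equation}
|S(s)|\ge\tfrac12\ee^{-2\gamma H},\qquad s\in\mathcal R,\quad\sigma\ge-1. \label{Slow}
\end{equation}

Directly from the definitions,
\[
\Delta(s)=S(s)\frac{b(s+\gamma)-b(s)}{1-b(s+\gamma)}.
\]
So $\Delta(s)\ee^s\to0$ as $\sigma\to\infty$ in $\mathcal R$. On the line $\im s=N$ we have $b(\ii N)=-1$ and $b'/b=-2\pi+O(1/H)$. On this line, therefore, $|1-b|\ge c\max\{1,|b|\}$ and $b(s)/b(s+\gamma)=1+O(\gamma)$. It follows that
\begin{equation}
|\Delta(s)\ee^s|\le C\gamma\ee^{-|\sigma|}\quad\text{on the top side }\Gamma\text{ of }\mathcal R, \label{top}
\end{equation}
with $C$ independent of $J$. On the left side of $\mathcal R$, the identity $|p(-\bar s)|=|p(s)|$ and (\ref{grow}) give $|\Theta|\le\ee^{\gamma D}=\ee^{o(H)}$.

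Let $c_\omega$ be the residue of $\Theta$ at $\mu_\omega=\ii\omega-\gamma$. Then
\[
[\Theta](s)=\Theta(s)+\ee^{-s}\sum_\omega\frac{c_\omega\ee^{\mu_\omega}}{\mu_\omega-s}.
\]
Orient $\Gamma$ as part of $\partial\mathcal R$ and define
\[
\Lambda(h)=\frac1{2\pi\ii}\int_\Gamma\Delta(z)\ee^zh(z)\dd z+\sum_{\omega\text{ in a group}}c_\omega\ee^{\mu_\omega}h(\mu_\omega).
\]
Put $R(s)=\Lambda\big(1/(\,\cdot-s)\big)$. Apply the residue theorem to $\Delta(z)\ee^z/(z-s)$ on $\mathcal R$, and use conjugate symmetry. For $\sigma\ge-1$ and $|\im s|\le N/2$, this gives
\begin{equation}
[\Theta](s)=S(s)+\ee^{-s}\Big(R(s)+\overline{R(\bar s)}+O(\ee^{-H/2})\Big). \label{split}
\end{equation}
The last term is the contribution of the left side of $\mathcal R$.

\emph{Step 3: choice of $\zeta$.} Let $t(z)=2z/(\ii N)-3$, and let $T_m$ be the Chebyshev polynomials. The Lagrange polynomials for the nodes $\cos\theta_k$ are
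\[
l_k(t)=\frac1H\Big(1+2\sum_{m=1}^{H-1}T_m(\cos\theta_k)T_m(t)\Big).
\]
On $\Gamma$ we have $|t(z)+1|=2|\re z|/N$. Since $|T_m(t)|\le\max_\pm|t\pm\sqrt{t^2-1}|^m$,
\begin{equation}
|T_m(t(z))|\le\exp\big(CH\sqrt{|\re z|/N}\big)\le C\ee^{|\re z|/2},\qquad m\le H. \label{cheb1}
\end{equation}
For $\omega$ in group $j$, we have $|t(\mu_\omega)-\cos\theta_j|\le CJ/N=o(\sin^2\theta_j)$. Hence $t(\mu_\omega)=\cos\theta$ for a complex $\theta$ with $|\theta-\theta_j|\le CJ/(N\sin\theta_j)$. This gives
\begin{equation}
|T_m(t(\mu_\omega))-T_m(\cos\theta_j)|\le\frac{CJH^2}{N\min\{j,H+1-j\}},\qquad m\le H. \label{cheb2}
\end{equation}
The sum of the right-hand side over $j$ is $o(1)$. For the same $\omega$,
\[
c_\omega=-\gamma\prod_{\omega'\ne\omega}\Big(1+\frac{\ii\gamma}{\omega-\omega'}\Big)=-\gamma(1+o(1)),
\]
because $\sum_{\omega'\neq\omega}|\omega-\omega'|^{-1}\le C\log H$. Combining this with (\ref{top}), (\ref{cheb1}) and (\ref{cheb2}), we get
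\[
|\Lambda(l_k\circ t)+\gamma J\zeta_k|\le(C_2+o(1))\gamma,\qquad k=1,\ldots,H,
\]
where $C_2$ is independent of $J$. Fix $J>C_2$. For large $H$, the continuous map
\[
\zeta\longmapsto\Big(\zeta_k+\frac{\Lambda(l_k\circ t)}{\gamma J}\Big)_{k=1}^H
\]
sends the closed unit polydisc into itself. Take $\zeta$ to be a fixed point, which exists by Brouwer's theorem. Then $\Lambda$ annihilates every polynomial of degree less than $H$.

\emph{Step 4: $[\Theta]$ has no zero with $\sigma\ge-1$.} First let $|\im s|\le N/2$. Then $\re t(s)\le-2$, so $|T_H(t(s))|\ge2^{H-1}$. The function $\big(T_H(t(z))-T_H(t(s))\big)/(z-s)$ is a polynomial in $z$ of degree $H-1$. Hence
\[
R(s)=\frac1{T_H(t(s))}\,\Lambda\Big(\frac{T_H\circ t}{\cdot-s}\Big).
\]
By (\ref{top}), (\ref{cheb1}) and (\ref{cheb2}), the value of $\Lambda$ here has modulus at most $C\gamma JH/N\le1$. So $|R(s)|\le2^{1-H}$. Since $\gamma H=o(H)$, (\ref{Slow}) and (\ref{split}) show that $[\Theta](s)\ne0$.

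Now let $|\im s|\ge N/2$. The separation of the frequencies and $n\le3N$ give $v(z)\le C$ for $\re z\ge1$ and $|\im z|\ge N/4$. Thus $|\Theta(s+3)|\ge\ee^{-C\gamma}$. Lemma \ref{lm2} and (\ref{logder}) give
\[
|[\Theta](s)-\Theta(s+3)|\le C\gamma(\log N+n/N)=o(1).
\]
Again $[\Theta](s)\ne0$.

By (\ref{chi}), $\lambda_{\max}^{\TPPF}(\gamma)=-\gamma$. Finally, $\ell$ is comparable to $\log H$, and $H$ to $\sqrt n/\ell$. The bound for the TPF follows from Theorem \ref{th2}.
\end{proof}

\begin{remark}\label{rm1}
The plants in Theorem \ref{th4} are finely tuned to one value of $\gamma$, and we do not claim stability for all smaller values. Also, for any number of delays, the untruncated PPF of \cite{zc14} has the reduced closed loop $\dot y(t)=Ay(t)+BF\ee^{A_c\tau}y(t-\tau)$. Its characteristic function is $p(s+\gamma)[\Theta](s)$, so the bounds for the TPPF in Theorems \ref{th1} and \ref{th3} apply to it unchanged.
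\end{remark}

\section{\label{sec5}Two Illustrative Examples}

\subsection{Modal Truncations of a String}

Equally spaced frequencies, as in an undamped string, separate the two controllers without any tuning of the plant. Here $D<4$, so by Corollary \ref{cor} the separation below has the largest order possible.

\begin{theorem}\label{th5}
In system (\ref{single}), let $\tau=1$ and let $A$ have the eigenvalues $0,\pm\ii,\ldots,\pm N\ii$, so that $n=2N+1$. There is an absolute constant $\gamma_0>0$ such that, uniformly in $N$ and $0<\gamma\le\gamma_0$,
\begin{equation}
\lambda_{\max}^{\TPPF}(\gamma)=-\gamma,\qquad
\lambda_{\max}^{\TPF}(\gamma)=-\gamma\cos\big(\min\{\gamma\log n,\pi\}\big)+O(\gamma^2). \label{string}
\end{equation}
For large $N$, no $\gamma\ge\gamma_0$ makes the TPF stabilizing. Consequently
\[
r_{\TPPF}\ge\gamma_0,\qquad r_{\TPF}=\frac{\kappa+o(1)}{\log n},\qquad\kappa=\max_{0\le t\le\pi}t\cos t=0.561\ldots.
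\]
\end{theorem}

\begin{proof}
The residue of $1/\Theta$ at $\ii j$ is
\[
a_j=\gamma\prod_{|k|\le N,\ k\ne j}\Big(1-\frac{\ii\gamma}{j-k}\Big),
\]
and that of $\Theta$ at $\ii j-\gamma$ is $-\bar a_j$. By Lemma \ref{lm1},
\begin{equation}
X_{\TPF}=1+\sum_j\frac{a_j\ee^{\ii j-s}}{s-\ii j},\qquad
[\Theta]=\Theta+\sum_j\frac{\bar a_j\ee^{\ii j-s-\gamma}}{s+\gamma-\ii j}. \label{sums}
\end{equation}
For $j\ge0$ we have $a_{-j}=\bar a_j$ and
\[
a_j=|a_j|\ee^{-\ii\phi_j},\qquad\phi_j=\sum_{m=N-j+1}^{N+j}\arctan\frac\gamma m,\qquad\gamma\le|a_j|\le\frac{\sinh\pi\gamma}\pi.
\]
Let $\gamma\le C$. The quotient $a_{j+1}/a_j$ equals $\big(1-\frac{\ii\gamma}{N+j+1}\big)/\big(1+\frac{\ii\gamma}{N-j}\big)$, so $\sum_j|a_{j+1}-a_j|^2\le C\gamma^4$. The partial sums of $\ee^{\ii j}$ are bounded. Summation by parts and the Cauchy--Schwarz inequality give
\begin{equation}
\Big|\sum_{j:\,|s-\ii j|\ge R}\frac{a_j\ee^{\ii j-s}}{s-\ii j}\Big|\le\frac{C\gamma}{\sqrt R},\qquad R\ge\tfrac18,\quad\sigma\ge-1. \label{abel}
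\end{equation}
The same holds with $\bar a_j$ in place of $a_j$.

Take $\gamma$ small and $\sigma\ge-1$. Outside the discs $|s-\ii j|<\frac14$, $|j|\le N$, both sums in (\ref{sums}) are $O(\gamma)$, and $|\Theta|\ge\ee^{-C\gamma}$. In each disc $\Theta$ has one zero and one pole. By Rouch\'e's theorem, the entire function $[\Theta]$ has no zero in these discs either. This proves the first formula in (\ref{string}).

In the $j$th disc, $(s-\ii j)X_{\TPF}=(s-\ii j)(1+O(\gamma))+a_j$. So the zeros of $\chi_{\TPF}$ with $\sigma\ge-1$ are $\ii j-a_j+O(\gamma^2)$, one for each $j$. The phases $\phi_j$ increase from $0$ to $\gamma\log n+O(\gamma)$ in steps of at most $2\gamma$. This proves the second formula. Decrease $\gamma_0$ so that its error term is at most $\gamma/2$.

It remains to treat $\gamma\ge\gamma_0$. If the TPF is stabilizing, Lemma \ref{lm3} gives
\[
p(\gamma)=|\chi(0)|\le\ee|\chi(2)|\le Cp(2),
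\]
so $\gamma\le C$. Suppose it is stabilizing along a sequence with $N\to\infty$ and $\gamma\to\bar\gamma\in[\gamma_0,C]$. Choose $\theta\in(0,1)$ with $\bar\gamma\log\frac{1+\theta}{1-\theta}=\pi$, and let $j=\lfloor\theta N\rfloor$. Then $a_{j+k}\to-\sinh(\pi\bar\gamma)/\pi$ for each fixed $k$. By (\ref{abel}), locally uniformly in $\sigma>0$,
\[
X_{\TPF}(s+\ii j)\to1-\frac{\sinh\pi\bar\gamma}\pi\sum_{k\in\mathbf Z}\frac{\ee^{\ii k-s}}{s-\ii k}
=1-\frac{2\sinh\pi\bar\gamma}{\ee^{2\pi s}-1}.
\]
The equality comes from the Fourier series of $\ee^{st}$ on $(0,2\pi)$, evaluated at $t=1$. The limit has a positive zero, so Hurwitz's theorem contradicts stability. Maximizing the rate in (\ref{string}) completes the proof.
\end{proof}

The proof shows where the advantage comes from. Under the TPF, the other modes rotate the displacement of the highest pole by an angle of about $\gamma\log n$. The TPPF places that pole exactly.

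\subsection{\label{two}An Oscillator with Two Input Delays}

\begin{theorem}\label{th6}
Choose either of the two controllers. There is a family of single-input systems (\ref{sys}) with $n=d=2$, satisfying Assumption \ref{ass}, along which the best rate of the chosen controller stays bounded away from zero and that of the other tends to zero.
\end{theorem}

\begin{proof}
We use two large inputs that nearly cancel. For small $\delta>0$ and a vector $w$ chosen below, let
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad\tau_1=\frac\pi4-\delta,\quad\tau_2=\frac\pi4+\delta,
\]
\[
B_1=\ee^{A\tau_1}(B+\delta^{-3/2}w),\qquad B_2=-\delta^{-3/2}\ee^{A\tau_2}w.
\]
Then $\sum_k\ee^{-A\tau_k}B_k=B$ and $\tau=\pi/2$, so the gains do not depend on $\delta$ or $w$. From (\ref{are}) and (\ref{gains}),
\[
P=\begin{bmatrix}\gamma^3+2\gamma&\gamma^2\\\gamma^2&2\gamma\end{bmatrix},\qquad
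\begin{aligned}K_{\TPF}&=[-\gamma^2,\ -2\gamma],\\K_{\TPPF}&=\ee^{-\pi\gamma/2}[\gamma^2,\ -2\gamma-\gamma^3].\end{aligned}
\]
The signs show that no gain of one family is parallel to a gain of the other. For any gain $K$,
\begin{equation}
X(s)=1-K(sI-A)^{-1}\ee^{(A-sI)\tau_1}B-\delta^{-3/2}\int_{\tau_1}^{\tau_2}K\ee^{(A-sI)\theta}w\dd\theta. \label{X2}
\end{equation}

Fix a gain $K_0$ of the chosen family with a small parameter $\gamma_1$, so that $K_0=-2\gamma_1B^{\T}+O(\gamma_1^2)$. Choose $w\ne0$ with $K_0\ee^{A\pi/4}w=0$. For $K=K_0$, the last term of (\ref{X2}) is $O(\sqrt\delta)$ uniformly in $\sigma\ge-1$. Without that term and with $\delta=0$, the only characteristic roots in this half-plane are $\pm\ii-\gamma_1+O(\gamma_1^2)$. By Rouch\'e's theorem, the rate is at least $\gamma_1/2$ for all small $\delta$.

Suppose gains $K_\delta$ of the other family achieve a rate of at least $\alpha>0$ along a sequence $\delta\to0$. Both delays lie in $[\frac12,1]$. As noted at the end of the appendix, we then have $\re f>0$ for $\sigma>-\alpha$, and $|f-f_0|\le8\ee^{-\sigma/2}\re f_0$ for $\sigma\ge4$. Thus $f(4)$ and $\log X(4)$ are bounded. Since $\re f>0$, the functions $f$ are locally uniformly bounded. Along a subsequence, $\chi$ therefore converges to a zero-free function on $\sigma>-\alpha$.

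By (\ref{X2}), $\chi(\ii)=-K_\delta[1,\ \ii]^{\T}$. So $K_\delta$ tends to some $K_*\ne0$, and the explicit formulas show that $K_*$ belongs to the same family as $K_\delta$. Boundedness of $X(4)$ in (\ref{X2}) forces $K_*\ee^{A\pi/4}w=0$. Hence $K_*$ is parallel to $K_0$, a contradiction.
\end{proof}

\section{\label{sec6}Conclusion}

For single-input plants with imaginary spectrum and one delay, optimally tuned pseudo-prediction loses at most a power of $\log n$ against truncation. Its largest gain is $\sqrt n$ up to such powers, and its gain on a truncated string is of order $\log n$. With two delays neither design dominates. The logarithmic exponents in Theorems \ref{th2}--\ref{th4} have not been optimized, and plants with several inputs are not covered.

\section*{Appendix}

\subsection*{A1. Proof of Lemma \ref{lm2}}

Let $g$ be the kernel of $G$, which grows at most polynomially. Put $y=\im s$. Then
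\[
[G](s)-G(s+3)=\int_0^\infty tg(t)\ee^{-t}\,\ee^{-\ii yt}h(t)\dd t,
\]
where
\[
h(t)=\ee^{-(\sigma+1)t}\,\frac{\ee^{2t}\mathbf 1_{[0,1]}(t)-\ee^{-t}}t .
\]
Extend $h$ by zero to $t\le0$. Its $L^1$ norm and total variation are bounded uniformly in $\sigma\ge-1$. So its Fourier transform is at most $C/(1+|\omega|)$ in modulus. The Fourier transform of $tg(t)\ee^{-t}\mathbf 1_{t>0}$ is $-G'(1+\ii\omega)$. Plancherel's theorem gives the claim.

\subsection*{A2. Proof of Lemma \ref{lm3}}

(i) Stability forces $q\ne0$. Let $s_k$ be the zeros of $\chi$, and put $\alpha_k=-\re s_k\ge\alpha$. Since $\chi$ has order one and $\alpha_k=O(\log|s_k|)$, the series $\sum_k\alpha_k/|s_k|^2$ converges. Hadamard factorization gives a real $\beta$ such that
\[
\re\frac{\chi'}\chi=-\beta+\sum_k\frac{\sigma+\alpha_k}{|s-s_k|^2},\qquad
\left|\frac{\chi(-\bar s)}{\chi(s)}\right|=\ee^{2\beta\sigma}\prod_k\left|\frac{s+\bar s_k}{s-s_k}\right|.
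\]
The product is the modulus of a Blaschke product $\mathcal B$ in the right half-plane. Every such product satisfies $\limsup_{\sigma\to\infty}\sigma^{-1}\log|\mathcal B(\sigma)|=0$ \cite{levin}. On the other hand, $\log|\chi(-\sigma)/\chi(\sigma)|=\sigma+O(\log\sigma)$. Hence $\beta=\frac12$ and
\begin{equation}
\re f=\sum_k\frac{\sigma+\alpha_k}{|s-s_k|^2}>0. \label{ref}
\end{equation}
For $\sigma>0$,
\[
\log\left|\frac{s+\bar s_k}{s-s_k}\right|=\frac12\log\Big(1-\frac{4\sigma\alpha_k}{|s-s_k|^2}\Big)\le-\frac{2\sigma\alpha_k}{|s-s_k|^2}.
\]
Since $2\sigma\alpha_k\ge\min\{\sigma,\alpha\}(\sigma+\alpha_k)$, this proves (\ref{reflect}). It carries over to $X$ because $|p(-\bar s)|=|p(s)|$.

(ii) Fix $s_0$ with $\re s_0\ge2$, and let $\phi(z)=(z-f_0(s_0))/(z+\overline{f_0(s_0)})$. This map is Lipschitz and bounded by one in the right half-plane. Both $f$ and $f_0$ map that half-plane into itself. Also $f-f_0=X'/X=O(\ee^{-\sigma})$ uniformly as $\sigma\to\infty$. So $\ee^s(\phi\circ f-\phi\circ f_0)$ is bounded for $\sigma>0$. By the Phragm\'en--Lindel\"of principle, its modulus is at most $2$. At $s_0$ this reads
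\[
|f-f_0|\le2\ee^{-\sigma}|f+\bar f_0|\le2\ee^{-\sigma}\big(|f-f_0|+2\re f_0\big).
\]
The first inequality of (ii) follows. Since $\re f_0=v+\frac12\le\frac32D$, horizontal integration gives the second. The remaining claims follow from $D\ee^{-\ell}\le\ee^{-10}$.

(iii) Let $\epsilon=\min\{\alpha/1000,10\}$ and $z_k=k\epsilon+\ii(\omega_*+2\epsilon)$ for $k=1,2$. Termwise comparison gives $v(z_2)\ge\frac54v(z_1)$. The term with $\omega_j=\omega_*$ gives $v(z_1)\ge1/(5\epsilon)$. Using also (\ref{ref}), we obtain
\[
\frac{\re f_0(z_2)}{\re f_0(z_1)}\ge1+\frac1{4+10\epsilon}\ge1+\frac1{104},\qquad
\frac{\re f(z_2)}{\re f(z_1)}\le1+\frac\epsilon\alpha\le1.001 .
\]
Since $1.001^2/0.999<1+1/104$, we must have $|f-f_0|>10^{-3}\re f_0\ge1/2000$ at $z_1$ or $z_2$. By (ii), this is impossible if $\epsilon=10$. So $\alpha<10^4$, and (iii) is proved.

Finally, suppose $\chi=p+q_1\ee^{-\tau_1s}+q_2\ee^{-\tau_2s}$, with $\deg q_k<n$ and $\tau_1,\tau_2\in[\frac12,1]$, as in Theorem \ref{th6}. The argument for (i) shows that $2\beta$ is the largest delay that occurs in $\chi$. Thus $\beta\le\frac12$, and again $\re f>0$. The argument for (ii), with the multiplier $\ee^{s/2}$, gives $|f-f_0|\le8\ee^{-\sigma/2}\re f_0$ for $\sigma\ge4$.

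\begin{thebibliography}{99}
\bibitem{artstein} Z. Artstein, Linear systems with delayed controls: A reduction, \emph{IEEE Trans. Automat. Control} 27 (1982), 869--879.
\bibitem{lf07} Z. Lin and H. Fang, On asymptotic stabilizability of linear systems with delayed input, \emph{IEEE Trans. Automat. Control} 52 (2007), 998--1013.
\bibitem{zld10} B. Zhou, Z. Lin and G.-R. Duan, Global and semi-global stabilization of linear systems with multiple delays and saturations in the input, \emph{SIAM J. Control Optim.} 48 (2010), 5294--5332.
\bibitem{zld12} B. Zhou, Z. Lin and G.-R. Duan, Truncated predictor feedback for linear systems with long time-varying input delays, \emph{Automatica} 48 (2012), 2387--2399.
\bibitem{wl21} Y. Wei and Z. Lin, \emph{Truncated Predictor Based Feedback Designs for Linear Systems with Input Delay}, Birkh\"auser, 2021.
\bibitem{zhou14} B. Zhou, Pseudo-predictor feedback stabilization of linear systems with time-varying input delays, \emph{Automatica} 50 (2014), 2861--2871.
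\bibitem{cpp13} F. Carravetta, P. Palumbo and P. Pepe, Memoryless solution to the optimal control problem for linear systems with delayed input, \emph{Kybernetika} 49 (2013), 568--589.
\bibitem{cgm14} F. Cacace, A. Germani and C. Manes, Exponential stabilization of linear systems with time-varying delayed state feedback via partial spectrum assignment, \emph{Systems Control Lett.} 69 (2014), 47--52.
\bibitem{zc14} B. Zhou and S. Cong, Stabilization and consensus of linear systems with multiple input delays by truncated pseudo-predictor feedback, arXiv:1409.2723, 2014.
\bibitem{bbin22} T. Balogh, I. Boussaada, T. Insperger and S.-I. Niculescu, Conditions for stabilizability of time-delay systems with real-rooted plant, \emph{Int. J. Robust Nonlinear Control} 32 (2022), 3206--3224.
\bibitem{brv13} A. Bondarenko, D. Radchenko and M. Viazovska, Optimal asymptotic bounds for spherical designs, \emph{Ann. of Math.} 178 (2013), 443--452.
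\bibitem{levin} B. Ya. Levin, \emph{Lectures on Entire Functions}, American Mathematical Society, 1996.
\end{thebibliography}

\end{document}
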